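# Stable Multilevel Space Decompositions for Convex Network Flow with Even Arc Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every connected network with $m$ nodes and even convex arc costs has a space decomposition of multigrid type. The subspaces are one-dimensional, each node meets $O(\log^5 m)$ of them, and the decomposition is stable, with constant $O(\log^6 m)$, in the norm generated by the dual costs. These bounds do not depend on the costs, which may be nonsmooth and may include capacities. When the dual costs have growth exponents in a compact subinterval of $(1,\infty)$, the asynchronous space decomposition method with a suitable stepsize then reaches any fixed relative accuracy in time polylogarithmic in $m$. We also obtain sparse cost approximators, in particular for undirected minimum cost flow with capacities. Without evenness, exponentially many subspaces can be necessary. The decomposition theorem is an existence result, and the cost of constructing the subspaces is not estimated.

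## 1 Introduction

Relaxation methods are easy to run in parallel because each correction involves only a small part of the problem. For the same reason they move information slowly. On a mesh, the remedy is to add corrections from coarser meshes, as in the BPX method [1]. Each point then meets logarithmically many correction functions, and every function splits into corrections of comparable total energy.

Tai and Tseng [17] analyzed an asynchronous space decomposition method in a Banach space and applied it both to multigrid and to nonlinear network flow. Their stability constant for multigrid is independent of the mesh. For networks they use one subspace per node, assume that the costs are comparable to quadratics, and obtain a constant that grows polynomially with the size of the network. This contrast suggests a question about the problem

$$\text{minimize}\quad \sum_e G_e(f_e)\qquad\text{subject to}\quad Af=b, \tag{1}$$

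where $A$ is a node-arc incidence matrix and each $G_e$ is convex. Does every such problem have a multigrid of its own, that is, a decomposition with small overlap that is stable in the norm determined by its costs?

Answers are known, in dual form, for two extreme kinds of cost. If there are only capacities, the hierarchy of Räcke [13] gives one, called a congestion approximator in [16]. If there are only lengths, the sparse approximators for transshipment [11], [15] give another. For quadratic costs there are multilevel approximate inverses in product form [12]. For power costs, Englert and Räcke [5] obtained $O(\log m)$-competitive oblivious routings from mixtures of many trees, without a bound on the overlap, and relaxation along the cuts of a spanning tree is studied in [10]. Lengths and capacities are treated together by hop-constrained routing and expanders [6], [9], which concern prescribed source-sink pairs, and by flow emulators [7], whose losses are more than polylogarithmic. We know of no earlier decomposition with polylogarithmic overlap and stability for general power costs, or for lengths and capacities together.

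We answer the question affirmatively for all even convex costs (Theorem 1). The exponents in our bounds are not optimized, and they do not improve on those known in the special cases. We then prove a sublinear convergence rate for the asynchronous method of [17] that allows degenerate and singular costs and depends on the network only through $\log m$ (Theorem 2). In §6 we derive cost approximators and show that evenness cannot be dropped.

Several tools are borrowed. Metrics that mix two arc lengths are used in [6], [8], and the exponential weights and logarithmic potential of §3.1 adapt an idea from [9]. The partitions of §3.2 are those of Calinescu, Karloff and Rabani [2], combined with the least-element lists of Cohen [3]. The main additional steps are to average whole chains of partitions over one common radius, which keeps the overlap small, and to choose the coefficients by a nonlinear thresholding rule.

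## 2 Problem Description and Space Decomposition

Consider a connected digraph without loops and with $m\ge2$ nodes. For a function $v$ on the nodes put $\nabla v=A^Tv$, so that $\nabla_ev=v(x)-v(x')$ for an arc $e$ from $x$ to $x'$. We write $\log$ for $\log_2$ and take absolute values of vectors componentwise. In §3 and §4, $C$ denotes an absolute constant that may change between occurrences.

Call a function $\Re\to[0,\infty]$ *admissible* if it is even, convex, lower semicontinuous, zero at $0$, finite near $0$, and not identically zero. We assume that each $G_e$ is admissible, and then so is its conjugate $\psi_e=G_e^*$. If $b=A\bar f$, the dual of (1) is

$$\min_{u\in K}F(u)=\Psi(u)-\bar f^{\,T}u,\qquad \Psi(u)=\sum_e\psi_e(u_e),\qquad K=\{\nabla v: v\in\Re^m\}. \tag{2}$$

The costs generate the Luxemburg norm $\|u\|=\inf\{t>0:\Psi(u/t)\le1\}$ on arc vectors. It is monotone in $|u|$, and $\|u\|\le1$ if and only if $\Psi(u)\le1$. With $r_e=\max\{z:\psi_e(z)\le1\}\in(0,\infty)$, we have

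$$\max_e|u_e|/r_e\le\|u\|\le\sum_e|u_e|/r_e. \tag{3}$$

Functions $\phi_1,\dots,\phi_N$ on the nodes define subspaces $K_i=\operatorname{span}(\nabla\phi_i)$. The family has *overlap* $\nu$ if at most $\nu$ of the functions are nonzero at each node. Each arc then meets at most $2\nu$ subspaces. The family is *$\alpha$-stable* if every $u\in K$ can be written as

$$u=\sum_iu_i,\qquad u_i\in K_i,\qquad \Big\|\sum_i|u_i|\Big\|\le\alpha\|u\|. \tag{4}$$

Since each $\psi_e$ is superadditive on $[0,\infty)$, this splitting satisfies

$$\sum_i\Psi(u_i/\alpha)\le1\qquad\text{whenever }\Psi(u)\le1. \tag{5}$$

**Remark 1:** If $\psi_e(z)=c_e|z|^p$ with $p\ge1$, then (5) reads $(\sum_i\|u_i\|^p)^{1/p}\le\alpha\|u\|$. This is the stability condition of Tai and Xu [18]. For $p\le2$ it implies that of [17], with $C_1=\alpha$.

## 3 A Multilevel Decomposition for Piecewise Linear Costs

In this section the dual cost is

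$$H(u)=\sum_ec_e\,(|u_e|-\ell_e)^+,$$

which corresponds to arcs of length $\ell_e$ and capacity $c_e$. Parallel arcs are allowed. We assume, for some integer $L\ge1$, that there are at most $2^L$ nodes and that

$$\ell_e\ge1,\qquad c_e\ge1,\qquad \sum_ec_e\le2^L. \tag{6}$$

Put $J=2L+1$. The construction uses a scale $k\in\{0,\dots,L\}$ and a level $j\in\{0,\dots,J\}$. We write $\theta_k=(L+1)2^k$.

### 3.1 Construction of the metrics

Given arc weights $w\ge\mathbf 1$, let $d_{kj}$ be the shortest path metric, ignoring orientations, for the arc lengths $2^{-k}\ell_e+2^{-j}w_e$. Define

$$Z_{kj}(x)=\sum_y\exp(-d_{kj}(x,y)),\qquad \pi_{kj}(x,y)=\frac{\exp(-d_{kj}(x,y))}{Z_{kj}(x)},\qquad \mu(x)=\sum_{e\ni x}c_ew_e.$$

One choice of $w$ makes these local averages accurate at all scales and levels.

**Lemma 1** *(Averaging Estimate). There is a $w$ with $1\le w_e\le2^{L+1}$ and the following property. For every $v$ there are numbers $\epsilon_{kj}(x)\ge0$ such that*

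$$\Big|\sum_y\pi_{kj}(z,y)v(y)-v(x)\Big|\le\theta_k+\epsilon_{kj}(x)\qquad\text{whenever }d_{kj}(x,z)\le1, \tag{7}$$

$$\sum_{k,j}2^{-j}\sum_x\mu(x)\,\epsilon_{kj}(x)\le CL^3H(\nabla v). \tag{8}$$

**Proof.** Indicate dependence on $w$ by a superscript, and put

$$P(w)=\sum_{k,j}\sum_x\mu^w(x)\ln\frac{2^L}{Z^w_{kj}(x)},\qquad \Lambda=4L(L+1)(J+1).$$

Since $1\le Z^w_{kj}\le2^L$ and $\sum_x\mu^w(x)=2c^Tw$, we have $0\le P(w)\le\frac12\Lambda\,c^Tw$. The set

$$\mathcal W=\{w\ge\mathbf 1:\ \Lambda\,c^T(w-\mathbf 1)\le P(w)\}$$

is closed and contains $\mathbf 1$, and its elements satisfy $c^Tw\le2c^T\mathbf 1\le2^{L+1}$. Let $w$ maximize $c^Tw$ over this compact set.

Take any nonzero $g\ge0$ and any $t>0$. Then $w\in\mathcal W$ and $w+tg\notin\mathcal W$. Using also $\mu^{w+tg}\ge\mu^w$, we obtain

$$\Lambda t\,c^Tg\ge P(w+tg)-P(w)\ge\sum_{k,j}\sum_x\mu^w(x)\ln\frac{Z^w_{kj}(x)}{Z^{w+tg}_{kj}(x)}.$$

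Let $g_{kj}(x,y)$ be the least $g$-length of a $d^w_{kj}$-shortest path from $x$ to $y$. For small $t$ we have $d^{w+tg}_{kj}=d^w_{kj}+t2^{-j}g_{kj}$. Dividing by $t$ and letting $t\downarrow0$ gives

$$\sum_{k,j}2^{-j}\sum_x\mu(x)\sum_y\pi_{kj}(x,y)\,g_{kj}(x,y)\le\Lambda\,c^Tg, \tag{9}$$

which also holds for $g=0$.

Given $v$, take $g=(|\nabla v|-\ell)^+$ and $\epsilon_{kj}(x)=\exp(2)\sum_y\pi_{kj}(x,y)g_{kj}(x,y)$. Then (9) gives (8).

To prove (7), sum $|\nabla_ev|\le\ell_e+g_e$ along the path defining $g_{kj}(x,y)$, to get

$$|v(y)-v(x)|\le2^kd_{kj}(x,y)+g_{kj}(x,y).$$

Average this with the weights $\pi_{kj}(z,y)$. Since $d_{kj}(z,y)\le-\ln\pi_{kj}(z,y)$, the mean of $d_{kj}(z,\cdot)$ is at most the entropy of $\pi_{kj}(z,\cdot)$, hence at most $L$. So the first term contributes at most $\theta_k$. Since $d_{kj}(x,z)\le1$ implies $\pi_{kj}(z,y)\le\exp(2)\,\pi_{kj}(x,y)$, the second contributes at most $\epsilon_{kj}(x)$. ∎

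We fix this $w$ for the rest of the section.

### 3.2 Construction of the subspaces

Given a metric $d$ and a linear order on the nodes, let $z(x,U)$ be the first node within distance $U$ of $x$, for $U\in(0,1)$.

**Lemma 2** *(Separation Estimate). The order can be chosen so that, for all $x$ and $x'$, the map $U\mapsto z(x,U)$ has at most $2L$ jumps and the set $\{U:z(x,U)\ne z(x',U)\}$ has measure at most $(4L+2)\,d(x,x')$.*

**Proof.** Let $\mathcal L(x)$ be the set of values of $z(x,\cdot)$. List the nodes by nondecreasing distance from $x$. An element of $\mathcal L(x)$ precedes, in the linear order, all nodes listed before it. For a uniformly random order these record events are independent, and the $i$th has probability $1/i$. The mean of $2^{|\mathcal L(x)|}$ is therefore at most $\prod_{i\le2^L}(1+1/i)=2^L+1$. Summing over $x$, we find an order with $|\mathcal L(x)|\le2L+1$ for all $x$. As $z(x,U)$ is monotone in $U$, the first claim follows.

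If $z=z(x,U)$ strictly precedes $z(x',U)$, then $d(x,z)\le U<d(x',z)$. For each $z\in\mathcal L(x)$ this confines $U$ to an interval of length at most $d(x,x')$. Exchanging $x$ and $x'$ completes the proof. ∎

Choose such an order for each $d_{kj}$, and call the resulting map $z_{kj}$. Since $w\ge\mathbf1$, we have $z_{k0}(x,U)=x$. Define the *label*

$$\zeta_{kj}(x,U)=\big(z_{k'j'}(x,U)\ :\ k\le k'\le\min\{k+1,L\},\ \ j\le j'\le J\big).$$

For each $k$, $j$ and each value $\zeta$ taken by this label, let

$$\phi_{kj\zeta}(x)=\operatorname{meas}\{U\in(0,1):\zeta_{kj}(x,U)=\zeta\}.$$

Our family $\{\phi_i\}$ consists of these functions and the indicator functions of single nodes.

All entries of a label use the same $U$, so their numbers of jumps add. Thus $\zeta_{kj}(x,\cdot)$ takes at most $1+4L(J+1)$ values, and **the family has overlap at most $CL^4$**. For an arc $e$ with ends $x,x'$, summing the second bound of Lemma 2 over the entries of the label gives

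$$\operatorname{meas}\{U:\zeta_{kj}(x,U)\ne\zeta_{kj}(x',U)\}\le CL^2\,2^{-k}\ell_e+CL\,2^{-j}w_e. \tag{10}$$

### 3.3 Estimating the splitting

**Lemma 3** *(Splitting Estimate). There is an absolute constant $C_0$ such that every $v$ with $\max|v|\le2^L$ can be written as $v=\sum_ia_i\phi_i$, where, with $W=\sum_i|a_i|\,|\nabla\phi_i|$,*

$$H\Big(\frac{W}{C_0L^6}\Big)\le\frac{H(\nabla v)}{L^2},\qquad \sum_i|a_i|\,\phi_i\le CL^2\max|v|. \tag{11}$$

**Proof.** Let $[a]_\theta$ denote the projection of $a$ onto $[-\theta,\theta]$. Fix $x$ and $U$, and suppress them from the notation. Put

$$V_{k0}=v(z_{k0})=v(x),\qquad V_{kj}=\sum_y\pi_{kj}(z_{kj},y)v(y)\quad(j\ge1).$$

By (7), $|V_{kj}-v(x)|\le\theta_k+\epsilon_{kj}(x)$. We descend through the levels and keep only the part of each increment that exceeds $2\theta_k$:

$$S_{kJ}=V_{kJ},\qquad S_{kj}=S_{k,j+1}+(V_{kj}-V_{k,j+1})-[V_{kj}-V_{k,j+1}]_{2\theta_k}.$$

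Then

$$|S_{kj}-S_{k,j+1}|\le\epsilon_{kj}(x)+\epsilon_{k,j+1}(x),\qquad |S_{k0}-v(x)|\le2J\theta_k. \tag{12}$$

Because $|v|\le2^L$, (12) also holds for $k=L+1$ if we set $S_{L+1,j}=\epsilon_{L+1,j}=0$. For $0\le k\le L$ and $0\le j\le J$, define

$$D_{kj}=[S_{kj}-S_{k+1,j}]_{6J\theta_k},\qquad D_{k,J+1}=0,\qquad a_{kj}=D_{kj}-D_{k,j+1}.$$

By (12), the projection has no effect when $j=0$. Hence both sums telescope, and

$$\sum_{k,j}a_{kj}=\sum_k(S_{k0}-S_{k+1,0})=S_{00}. \tag{13}$$

Let $\hat\epsilon_{kj}=\epsilon_{kj}+\epsilon_{k,j+1}+\epsilon_{k+1,j}+\epsilon_{k+1,j+1}$. Since the projection is bounded and nonexpansive,

$$|a_{kj}|\le CL^22^k,\qquad |a_{kj}|\le4\max|v|,\qquad\text{and}\quad|a_{kj}|\le\hat\epsilon_{kj}(x)\ \text{ if }j<J. \tag{14}$$

The number $a_{kj}$ depends on $(x,U)$ only through the label $\zeta_{kj}(x,U)$. Call it $a_{kj\zeta}$ when the label is $\zeta$. Integrating (13) over $U$ yields

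$$v(x)=\sum_{k,j,\zeta}a_{kj\zeta}\,\phi_{kj\zeta}(x)+\rho(x),\qquad |\rho(x)|\le2J\theta_0.$$

We expand $\rho$ in the indicators of single nodes. Since $\sum_\zeta\phi_{kj\zeta}=1$, the middle bound in (14) gives $\sum|a_{kj\zeta}|\phi_{kj\zeta}\le CL^2\max|v|$. The same bound follows for $|\rho|$, and this proves the second inequality in (11).

Now let $e$ have ends $x,x'$, and let $\mathcal U$ be the set in (10). The definition of $\phi_{kj\zeta}$ gives

$$\sum_\zeta|a_{kj\zeta}|\,|\nabla_e\phi_{kj\zeta}|\le\int_{\mathcal U}\big(|a_{kj}(x,U)|+|a_{kj}(x',U)|\big)\,dU.$$

For $j<J$, multiply the first term of (10) by the first bound in (14) and the second term by the last bound. The integral is then at most

$$CL^4\ell_e+CL\,2^{-j}w_e\big(\hat\epsilon_{kj}(x)+\hat\epsilon_{kj}(x')\big).$$

For $j=J$ it is at most $CL^4\ell_e$, because $2^{-J}w_e\le2^{-L}\le2^{-k}\ell_e$. The indicators contribute at most $4J\theta_0\le CL^2\ell_e$ to $W_e$. Summing over $k$ and $j$, we get

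$$W_e\le CL^6\ell_e+g'_e,\qquad g'_e=CL\,w_e\sum_{k,j}2^{-j}\big(\epsilon_{kj}(x)+\epsilon_{kj}(x')\big).$$

By the definition of $\mu$ and (8), $\sum_ec_eg'_e\le CL^4H(\nabla v)$. The first inequality in (11) follows. ∎

## 4 Stability of the Decomposition for General Convex Costs

We return to admissible costs. Parallel arcs may be merged by adding their functions $\psi_e$, which changes neither side of (4). So there are at most $n=m^2$ arcs. Let $I=\lceil\log n\rceil$, and for $h=0,\dots,I$ put

$$\ell_{eh}=\max\{z:\psi_e(z)\le2^{-h}\},\qquad c_{eh}=\frac{2^{-h}}{\ell_{eh}},\qquad H_e(z)=\sum_{h=0}^Ic_{eh}(|z|-\ell_{eh})^+.$$

Thus $H(u)=\sum_eH_e(u_e)$ has the form of §3, with each arc replaced by $I+1$ parallel arcs. Convexity gives $2^{-h}r_e\le\ell_{eh}\le r_e$, so

$$\frac{r_e}{2n}\le\ell_{eh}\le r_e,\qquad \frac1{2nr_e}\le c_{eh}\le\frac1{r_e}. \tag{15}$$

**Lemma 4** *(Cost Comparison). We have $H\le(I+1)\Psi$. If $H(u)\le1$, then $\|u\|\le6$.*

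**Proof.** For $z>\ell_{eh}$, convexity gives $\psi_e(z)\ge2^{-h}z/\ell_{eh}=c_{eh}z$. This proves the first claim.

Suppose $H(u)\le1$ and let $z=|u_e|/2$. The term $h=0$ shows that $z\le\ell_{e0}$. If $z\le\ell_{eI}$, then $\psi_e(z)\le1/n$. Otherwise $\ell_{eh}<z\le\ell_{e,h-1}$ for some $h\ge1$, and

$$\psi_e(z)\le2^{1-h}\le2c_{eh}(2z-\ell_{eh})\le2H_e(u_e).$$

Hence $\Psi(u/2)\le3$, and so $\Psi(u/6)\le1$. ∎

The $r_e$ may vary over an arbitrarily wide range, so we apply Lemma 3 to contracted networks on which their range is polynomial.

### 4.1 Construction of the subspaces

Let $R=n^2$. For each integer $s$, let $\mathcal P_s$ be the partition of the nodes into the components formed by the arcs with $r_e\le R^s$, and let

$$E_s=\{e:R^s<r_e\le R^{s+2}\}.$$

In each cell $Y\in\mathcal P_{s+2}$ choose a largest $\mathcal P_s$-cell $Y^*$. If $Y\ne Y^*$, contract each $\mathcal P_s$-cell in $Y$ to a node and keep the arcs of $E_s$ that join different cells. This gives a connected network. Multiply its lengths $\ell_{eh}$ by $2nR^{-s}$ and its capacities $c_{eh}$ by $2nR^{s+2}$. By (15), condition (6) then holds with $L=\lceil\log(2n^7)\rceil$.

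Take the family of §3 for this network, and regard its members as functions on $Y$. Subtract from each its value on $Y^*$, and extend it by zero outside $Y$. We call the results *functions of stage $s$*. The subtraction at most doubles the overlap. A node meets functions of stage $s$ only if its $\mathcal P_{s+2}$-cell is at least twice as large as its $\mathcal P_s$-cell, and this happens for at most $2\log m$ values of $s$.

Next, in each cell of $\mathcal P_{s+1}$ call one largest $\mathcal P_s$-cell *heavy* and the others *light*. We add the indicators of all light cells to the family. A node lies in at most $\log m$ light cells. The whole family therefore has overlap at most $C\log^5m$.

### 4.2 Estimating the stability constant

Let $\|\nabla v\|\le1$. Then $|\nabla_ev|\le r_e$ by (3), and $H(\nabla v)\le I+1\le L^2$ by Lemma 4. To each arc associate the interval between the values of $v$ at its ends. Let $\Omega_s\subset\Re$ be the union of these intervals over the arcs with $r_e\le R^s$, and put

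$$v_s(x)=\operatorname{meas}\big((\Omega_{s+1}\setminus\Omega_s)\cap(-\infty,v(x)]\big).$$

Only finitely many $v_s$ are nonzero, $v_s$ is constant on the cells of $\mathcal P_s$, and

$$\sum_sv_s=v-\min v,\qquad |\nabla v_s|\le|\nabla v|,\qquad 0\le v_s\le nR^{s+1}. \tag{16}$$

After multiplication by $2nR^{-s}$, the function $v_s$ is bounded by $2n^4\le2^L$. The inequalities (11) are invariant under our rescalings. Applying Lemma 3 on each $Y\in\mathcal P_{s+2}$ with $Y\ne Y^*$ therefore gives

$$v_s=\chi_s+\sum_{i\text{ of stage }s}a_i\phi_i,$$

where $\chi_s$ is constant on each $Y\in\mathcal P_{s+2}$ and equals there the value of $v_s$ on $Y^*$. Let $W^s$ be the sum of $|a_i||\nabla\phi_i|$ over stage $s$. It vanishes on arcs with $r_e\le R^s$. Three contributions remain.

*Arcs in $E_s$.* Put $\alpha_0=C_0L^6$. By (11) and (16),

$$\sum_{e\in E_s}H_e(W^s_e/\alpha_0)\le L^{-2}\sum_{e\in E_s}H_e(\nabla_ev).$$

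The sets $E_s$ with $s$ of one parity are disjoint. Summing over each parity and using Lemma 4, we get $\|\sum_sW^s1_{E_s}\|\le12\alpha_0$.

*Arcs with $r_e>R^{s+2}$.* The second inequality in (11) gives $W^s_e\le CL^2nR^{s+1}$. For a fixed arc, the sum over all such $s$ is at most $CL^2nr_e/R$. By (3), these terms have total norm at most $CL^2n^2/R=CL^2$.

*The function $\chi=\sum_s\chi_s$.* On a cell of $\mathcal P_{s+1}$, every $\chi_{s'}$ with $s'\ge s-1$ is constant. By (16), the oscillation of $\chi$ on such a cell is at most $2nR^{s-1}$. Let $o(X)$ be the node reached from a cell $X$ by descending through heavy cells, and let $X^+\in\mathcal P_{s+1}$ be the cell containing $X\in\mathcal P_s$. Telescoping gives

$$\chi=\text{const}+\sum_{X\text{ light}}\big(\chi(o(X))-\chi(o(X^+))\big)1_X.$$

An arc $e$ crosses the boundaries of at most two cells of $\mathcal P_s$, and of none unless $r_e>R^s$. These terms thus contribute at most $8nr_e/R$ on $e$, and have total norm at most $8$.

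Adding the three contributions proves (4) with $\alpha\le CL^6$. Constant functions can be discarded from the family. We have established our main result.

**Theorem 1** *Consider a connected network with $m\ge2$ nodes and admissible (in particular, even) arc costs, and let $\|\cdot\|$ be the norm of §2. There are functions $\phi_1,\dots,\phi_N$, depending only on the network and the costs, that have overlap $\nu$ and satisfy (4), where*

$$\nu\le C\log^5m,\qquad \alpha\le C\log^6m,\qquad N\le m\nu,$$

*and $C$ is an absolute constant.*

## 5 Convergence Rate of the Asynchronous Method

In this section we also assume that each $\psi_e$ is continuously differentiable on $\Re$, twice continuously differentiable on $(0,\infty)$, and satisfies

$$0<(p-1)\psi_e'(z)\le z\psi_e''(z)\le(q-1)\psi_e'(z),\qquad z>0, \tag{17}$$

for some $1<p\le2\le q<\infty$. This includes $\psi_e(z)=c_e|z|^{p_e}$ with arbitrary $c_e>0$ and $p_e\in[p,q]$. The derivative $F'$ need not be Lipschitz continuous or strongly monotone, so the theorem of [17] does not apply. We follow its plan of a descent estimate and a gap estimate, using the shifted functions of Diening and Ettwein [4]. Constants now depend only on $p$ and $q$.

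Let $\bar u$ solve (2), and let $E>0$ satisfy $E\ge F(0)-F(\bar u)$. We use the subspaces of Theorem 1 for the dual costs $\psi_e/E$. Starting from $u_i(0)=0$, the method is

$$u_i(t+1)=u_i(t)+\gamma s_i(t),\qquad u(t)=\sum_iu_i(t). \tag{18}$$

For $t$ in a set $T^i$ of update times, $s_i(t)$ minimizes $F(\hat u^i(t)+s)$ over $s\in K_i$, where $\hat u^i(t)=\sum_ju_j(\tau^i_j(t))$. For all other $t$, including negative ones, $s_i(t)=0$. We assume partial asynchronism: each $T^i$ meets every set of $B$ consecutive nonnegative integers, and $\max\{0,t-B+1\}\le\tau^i_j(t)\le t$. Dividing $F$ by $E$ does not change the iterates, so we take $E=1$ in the proofs.

We first record some scalar inequalities, omitting the index $e$. Put $\beta(z)=\psi'(z)/z$ and $Q(a,h)=\beta(|a|+|h|)h^2$, with $Q(a,0)=0$. For $0<\theta\le1$, (17) gives

$$\theta^{q-2}\le\frac{\beta(\theta z)}{\beta(z)}\le\theta^{p-2},\qquad \theta^q\le\frac{\psi(\theta z)}{\psi(z)}\le\theta^p.$$

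Consequently,

$$Q(a,\theta h)\le\theta^pQ(a,h),\qquad Q(a,h)\le C\big(\psi(a)+\psi(h)\big), \tag{19}$$

$$Q(a',h')\le CQ(a,h)\qquad\text{if }|a'-a|\le4|h|\text{ and }|h'|\le4|h|, \tag{20}$$

$$C^{-1}Q(a,h)\le\big(\psi'(a+h)-\psi'(a)\big)h\le CQ(a,h), \tag{21}$$

$$|\psi'(a+h)-\psi'(a)|\,|h'|\le C\big(Q(a,h)+Q(a,h')\big). \tag{22}$$

The second part of (19) uses $z\psi'(z)\le\psi(2z)$. In (20) we may take $|h'|=4|h|$ by (19), and then the two arguments of $\beta$ are comparable. For (21), integrate $\psi''$ and note that, for each $\lambda>-1$, the mean of $|z|^\lambda$ between $a$ and $a+h$ is comparable to $(|a|+|h|)^\lambda$. Finally, (22) follows from (21) if $|h'|\le|h|$, and from (21) and (19) otherwise.

Define

$$\Delta(t)=\sum_{i,e}Q_e\big(u_e(t),s_{ie}(t)\big),\qquad \Sigma(t)=\sum_{\tau=t-2B+1}^t\Delta(\tau),\qquad \sigma_e(t)=\max_{i,\ t-2B<\tau\le t}|s_{ie}(\tau)|.$$

Let $\eta=4\nu B\gamma$, and suppose $\eta\le1$. Since an arc meets at most $2\nu$ subspaces,

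$$\text{any two sums }\textstyle\sum_ju_{je}(\tau_j)\text{ with }t-2B<\tau_j\le t+1\text{ differ by at most }\eta\sigma_e(t). \tag{23}$$

Applying (20) and (23) to the step at which $\sigma_e(t)$ is attained, we get

$$\sum_eQ_e\big(u_e(t),\sigma_e(t)\big)\le C\,\Sigma(t). \tag{24}$$

**Lemma 5** *(Descent Estimate). There are $\kappa_0,\kappa_1\in(0,\frac14]$ such that, if $0<\gamma\le\kappa_0(\nu B)^{-2}$, the quantity*

$$\Phi(t)=F(u(t))-F(\bar u)+\frac{\kappa_1\gamma}{4B}\sum_{d=1}^{2B-1}(2B-d)\,\Delta(t-d)$$

*satisfies $\Phi(t+1)\le\Phi(t)-\frac12\kappa_1\gamma\Delta(t)$ for all $t\ge0$.*

**Proof.** By convexity and the optimality of the steps,

$$F(u(t+1))-F(u(t))\le\gamma\sum_{i:\,t\in T^i}\big\langle F'(u(t+1))-F'(\hat u^i(t)+s_i(t)),\,s_i(t)\big\rangle.$$

Consider the term $X$ belonging to one $i$ and one arc $e$. Write $a=u_e(t+1)$, $s=s_{ie}(t)$ and $\delta=\eta\sigma_e(t)$. By (23),

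$$X=-\big(\psi_e'(a+h)-\psi_e'(a)\big)s,\qquad\text{where }|h-s|\le\delta\text{ and }|a-u_e(t)|\le\delta.$$

Suppose $s\ne0$. If $|s|\ge2\delta$, then $h/s\in[\frac12,\frac32]$, and (21) and (20) give $X\le-\kappa_1Q_e(u_e(t),s)$ for a suitable $\kappa_1$. If $|s|<2\delta$, then (22) and (20) give $|X|+Q_e(u_e(t),s)\le CQ_e(u_e(t),\delta)$. In both cases, by (19),

$$X\le-\kappa_1Q_e(u_e(t),s)+C\eta\,Q_e\big(u_e(t),\sigma_e(t)\big).$$

At most $2\nu$ terms are nonzero on each arc. Summing, using (24), and taking $\kappa_0$ so small that $C\nu\eta\le\kappa_1/(4B)$, we obtain

$$F(u(t+1))\le F(u(t))-\kappa_1\gamma\Delta(t)+\frac{\kappa_1\gamma}{4B}\Sigma(t).$$

The sum in the definition of $\Phi$ changes by $2B\Delta(t)-\Sigma(t)$ from $t$ to $t+1$. The lemma follows. ∎

In particular, $\Phi(t)\le\Phi(0)=-F(\bar u)\le1$ and $F(u(t))\le0$. Put $p'=p/(p-1)$.

**Lemma 6** *(Gap Estimate). Under the assumption of Lemma 5, $\Sigma(t)\ge C^{-1}(\Phi(t)/\alpha)^{p'}$ for all $t\ge B-1$.*

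**Proof.** If $u\in K$ and $F(u)\le0$, then

$$-1\le F(u/2)\le-(2^{-1}-2^{-p})\Psi(u),$$

so $\Psi(u)\le C$. This applies to $u(t)$ and $\bar u$, whence $\|u(t)-\bar u\|\le C$. By (4), we can write $u(t)-\bar u=\sum_iy_i$ with $y_i\in K_i$ and $\sum_i|y_i|\le C\alpha W$, where $W\ge0$ and $\Psi(W)\le1$.

For each $i$ choose $t^i\in T^i$ with $t-B<t^i\le t$. Convexity and the optimality of $s_i(t^i)$ give

$$F(u(t))-F(\bar u)\le\sum_i\big\langle F'(u(t))-F'(\hat u^i(t^i)+s_i(t^i)),\,y_i\big\rangle.$$

By (23), the two arguments of $F'$ differ by at most $2\sigma_e(t)$ on the arc $e$. For any $\theta\in(0,1]$, (22) and (20) bound the right-hand side by

$$\frac{C\alpha}\theta\sum_e\Big(Q_e\big(u_e(t),\sigma_e(t)\big)+Q_e\big(u_e(t),\theta W_e\big)\Big).$$

The remaining part of $\Phi(t)$ is at most $\Sigma(t)$, and $\alpha\ge1$. Hence (24) and (19) yield, for some constant $C_3\ge1$,

$$\Phi(t)\le C_3\alpha\big(\Sigma(t)/\theta+\theta^{p-1}\big).$$

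If $\Phi(t)>0$, the choice $\theta^{p-1}=\Phi(t)/(2C_3\alpha)$ proves the lemma. ∎

We now combine the two estimates. Let $\Phi_k=\Phi(2Bk)$. Lemma 5, together with Lemma 6 at $t=2Bk-1$, gives

$$\Phi_{k-1}\ge\Phi_k+\xi\,\Phi_k^{p'},\qquad \xi=C^{-1}\gamma\alpha^{-p'}\le1.$$

As long as $\Phi_k>0$, put $\lambda_k=\Phi_k^{-1/(p-1)}\ge1$. Since $1/(p-1)\ge1$, we have

$$\lambda_{k-1}\le\frac{\lambda_k}{1+\xi/\lambda_k}\le\lambda_k-\frac\xi2.$$

Thus $\lambda_k\ge1+k\xi/2$, and we arrive at the following rate.

**Theorem 2** *Consider problem (2) on a connected network, with admissible costs satisfying (17). Let $E>0$ be an upper bound for $F(0)-F(\bar u)$, and take the subspaces of Theorem 1 for $\psi_e/E$. There are $\kappa_0,\kappa>0$, depending only on $p$ and $q$, such that the partially asynchronous method (18), started at zero with $0<\gamma\le\kappa_0(\nu B)^{-2}$, satisfies*

$$F(u(t))-F(\bar u)\le E\left(1+\kappa\gamma\,\alpha^{-p'}\Big\lfloor\frac t{2B}\Big\rfloor\right)^{-(p-1)},\qquad t=0,1,\dots$$

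*With the largest such $\gamma$ and $0<\varepsilon<1$, the error is at most $\varepsilon E$ after $O\big(B^3(\log m)^{10+6p'}\varepsilon^{-1/(p-1)}\big)$ time units.*

**Remark 2:** The subproblem on $K_i$ involves only the arcs on which $\nabla\phi_i\ne0$, and each arc occurs in at most $2\nu$ subproblems. If the $\psi_e$ are multiples of one power, changing $E$ only rescales the norm, so the same subspaces serve every $b$.

## 6 Applications to Network Flow

### 6.1 Cost approximators

Here the costs are only assumed admissible, and supplies $b$ sum to zero. Let $\operatorname{opt}(b)\in[0,\infty]$ be the value of (1). Since $\Psi$ is finite near $0$, Fenchel duality [14, Thm. 16.3] gives $\operatorname{opt}(b)=\sup_v\{b^Tv-\Psi(\nabla v)\}$. With the functions of Theorem 1, define

$$\Gamma(b)=\sum_i\ \sup_{a\in\Re}\big\{a\,\phi_i^Tb-\Psi(a\nabla\phi_i)\big\}.$$

This is a sum of convex functions of the scalars $\phi_i^Tb$, and each entry of $b$ occurs in at most $\nu$ terms.

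**Corollary 1** *If $\operatorname{opt}(b)\le1$, then $\Gamma(b/(2\nu))\le1$. If $\Gamma(b)\le1$, then $\operatorname{opt}(b/(2\alpha))\le1$.*

**Proof.** For $v=\sum_ia_i\phi_i/(2\nu)$, convexity on each arc gives $\Psi(\nabla v)\le\sum_i\Psi(a_i\nabla\phi_i)/(2\nu)$. Hence $\Gamma(b)\le2\nu\operatorname{opt}(b)$. The first claim follows because $\Gamma$ is convex and $\Gamma(0)=0$.

Suppose $\Gamma(b)\le1$ and $\Psi(\nabla v)\le1$. Write $\nabla v=\sum_ia_i\nabla\phi_i$ as in (5). Then

$$b^Tv/\alpha\le\Gamma(b)+\sum_i\Psi(a_i\nabla\phi_i/\alpha)\le2.$$

By convexity, $b^Tv\le2\alpha\max\{1,\Psi(\nabla v)\}$ for every $v$, which gives the second claim. ∎

Thus one sparse separable inequality determines, within a polylogarithmic factor, the supplies that can be shipped for a given budget. This applies to weighted power costs of any exponent at least one. It also applies to undirected minimum cost flow, where $G_e(f)=\ell_e|f|$ for $|f|\le c_e$ and $G_e(f)=\infty$ otherwise.

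### 6.2 One-way arcs

Evenness cannot be omitted from Theorem 1, even from its consequence (5). Take nodes $x_0,x_1,y_1,\dots,y_{m-2}$, where $m\ge3$, with arcs from $x_0$ to each $y_j$ and from each $y_j$ to $x_1$. Let $\psi_e(z)=(z^+)^2$, which corresponds to quadratic costs and nonnegative flows.

**Proposition 1** *For this network, if every $u\in K$ with $\Psi(u)\le1$ has a splitting satisfying (5) for one finite $\alpha$, then $N\ge2^{m-2}$.*

**Proof.** The set $\mathcal C=\{u\in K:\Psi(u)=0\}$ consists of the gradients of functions with $v(x_0)\le v(y_j)\le v(x_1)$ for all $j$. It is a cone over a cube and has $2^{m-2}$ extreme rays.

Let $u$ span one of them, and split $Tu$ as in (5), for $T>0$. The terms outside $\mathcal C$ stay bounded as $T\to\infty$, because $\Psi$ is positive and homogeneous of degree two in each of their finitely many directions. Dividing by $T$, we see that $u$ lies in the closure of the cone generated by those vectors $\pm\nabla\phi_i$ that belong to $\mathcal C$. A finitely generated cone is closed, and $u$ is extreme in $\mathcal C$, so $u$ spans some $K_i$. Different rays give different subspaces. ∎
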